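# The Computational Price of Unbiased Risk-averse Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse reinforcement learning often penalizes the expected return by a measure of variability. One would like this measure to be coherent, to have an unbiased policy gradient estimator, and to allow efficient computation of a near-optimal policy. In this paper, we show that no nonzero measure has all three properties unless P = NP. More generally, suppose that a nonzero convex measure of variability grows with exponent less than two in the scale of the return, and that its policy gradient can be estimated without bias from a fixed number of trajectories. Then planning to inverse-polynomial accuracy is NP-hard, even with a single decision step. Consequently, the expectation is the only law-invariant convex risk measure that is both estimable in this sense and tractable.

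Each hypothesis is needed. For the penalties $\frac12\mathbb E|X-X^*|^p$, where $X^*$ is an independent copy of $X$, complexity alternates with period four: planning is tractable for $p\in[2,4]\cup[6,8]\cup\cdots$ and NP-hard otherwise. We also give a nonconvex measure, within constant factors of Gini Deviation, that has an unbiased gradient and quasi-polynomial planning.

## 1 Introduction

A common objective in risk-averse reinforcement learning (RARL) is $\mathbb E[G_0]-\lambda\mathbb D[G_0]$, where $G_0$ is the total return and $\mathbb D$ measures its dispersion. Luo et al. (2025) derive policy gradients for nine choices of $\mathbb D$, and record whether each is coherent and whether its gradient estimator is unbiased. They attribute the instability of Variance to its quadratic growth, and they propose the search for further unbiased estimators as future work. This raises a question: what does an unbiased gradient imply about the optimization problem itself?

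Unbiased estimation and planning have been studied separately. On the statistical side, the functionals with unbiased estimators are polynomials in the distribution (Halmos, 1946; Bickel and Lehmann, 1969). Han et al. (2025) characterize those that are also symmetric, continuous and comonotonic additive as combinations of higher-order Gini deviations. Many other examples exist, because averaging any coherent risk measure over small empirical samples gives a coherent risk measure with an unbiased estimator (Köse and Ruszczyński, 2021; Dentcheva and Ruszczyński, 2023).

On the computational side, Mannor and Tsitsiklis (2011) prove that exact mean-variance planning is NP-hard. They also give pseudopolynomial approximation algorithms when the policy may remember its accumulated reward. State augmentation applies to CVaR as well (Bäuerle and Ott, 2011). Baier et al. (2024) prove PP-hardness of an exact threshold problem for Mean Deviation. Jeantet and Spanjaard (2008) prove NP-hardness for rank-dependent utility in decision trees. These results concern particular formulas or families of formulas. We know of no earlier result that derives hardness of planning from the existence of an estimator.

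In this paper, we prove such an implication (Theorem 1). It holds separately for every nonzero convex measure of subquadratic growth and for every $\lambda>0$. The measure need not have a quantile representation, and it need not even be computable. The main tool is a merging inequality (Lemma 2): an unbiased gradient forces a convex measure to charge a definite amount for splitting an atom, wherever that atom lies in the distribution. The inequality also shows that only two of the nine metrics have unbiased gradients, which corrects four entries in Table 1 of Luo et al. (2025). We then remove each hypothesis in turn and obtain efficient algorithms (Proposition 2 and Theorems 2 and 3).

## 2 Preliminaries

### 2.1 Measures of Variability

All random variables take finitely many values and live on an atomless probability space. All laws and signed measures have finite support, and $\delta_x$ is the unit mass at $x$. For a law-invariant functional we write $\mathbb D[X]$ or $\mathbb D(P)$, where $P$ is the law of $X$.

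**Definition 1** (Furman et al., 2017). A *measure of variability* is a law-invariant functional $\mathbb D$ with values in $[0,\infty)$ such that $\mathbb D[c]=0$ and $\mathbb D[X+c]=\mathbb D[X]$ for every constant $c$.

We use three further properties.

- *Convexity:* $\mathbb D[aX+(1-a)Y]\le a\mathbb D[X]+(1-a)\mathbb D[Y]$ for $a\in[0,1]$. This concerns sums of random variables, not mixtures of laws.
- *Homogeneity of degree $p$:* $\mathbb D[cX]=c^p\,\mathbb D[X]$ for $c>0$.
- *Subquadratic growth:* for some $C$ and some $p<2$, we have $\mathbb D[X]\le CB^p$ whenever $B\ge1$ and $|X|\le B$.

A measure is *coherent* if it is convex and homogeneous of degree one.

Let $X^*$ be an independent copy of $X$, and let $q_\alpha=\inf\{x:\Pr(X\le x)\ge\alpha\}$. The nine metrics of Luo et al. (2025) are the following, with $\alpha$ a fixed rational number.

- Variance $\mathbb V=\frac12\mathbb E(X-X^*)^2$ and Standard Deviation $\mathrm{STD}=\sqrt{\mathbb V}$.
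- Gini Deviation $\mathrm{GD}=\frac12\mathbb E|X-X^*|$.
- Mean Deviation $\mathrm{MD}=\mathbb E|X-\mathbb EX|$ and Mean-Median Deviation $\mathrm{MMD}=\min_a\mathbb E|X-a|$.
- CVaR Deviation $\mathrm{CD}=\mathbb EX-\frac1\alpha\int_0^\alpha q_\beta\,d\beta$, for $0<\alpha<1$. It equals $\min_a\mathbb E[X-a+(a-X)_+/\alpha]$ (Rockafellar and Uryasev, 2000).
- Semi-Variance $\mathrm{SV}=\mathbb E(\mathbb EX-X)_+^2$ and Semi-Standard Deviation $\mathrm{SD}=\sqrt{\mathrm{SV}}$.
- Inter-Quantile Range $\mathrm{IQR}=q_\alpha-q_{1-\alpha}$, for $\frac12<\alpha<1$.

All except IQR are convex.

### 2.2 RL Background and Planning

We consider finite Markov decision processes (MDPs) with horizon $T$, rational probabilities and rational rewards $r(s,a,s')$. Random rewards can be encoded in the next state, and a discount factor can be absorbed into time-dependent rewards. The *size* of an MDP is the sum of its description length, its horizon and its largest absolute reward.

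Policies may randomize and depend on the history. Algorithms output them as finite controllers with rational action probabilities. Throughout, $\lambda>0$ is an arbitrary fixed rational number. A policy with return law $P$ has

$$\mathrm{cost}(P)=\lambda\mathbb D(P)-\int x\,P(dx).$$

It is *$\varepsilon$-optimal* if its cost is within $\varepsilon$ of the infimum over all policies.

**Definition 2.** $\mathbb D$ is *tractable* if an $\varepsilon$-optimal policy can be computed in time polynomial in the size and $1/\varepsilon$. It is *hard* if 3SAT can be solved in polynomial time with an oracle that returns $\varepsilon$-optimal policies, using only queries with $T=1$ and with polynomially bounded size and $1/\varepsilon$.

A hard measure is not tractable unless P = NP. Since $T=1$, the difficulty comes neither from memory nor from long horizons. It also does not come from exponentially large numbers or exponentially small errors.

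## 3 Measures of Variability with Unbiased Policy Gradient

### 3.1 Kernel Representation

To make our negative results as strong as possible, we require unbiasedness only in a very simple environment. Consider a bandit in which one arm pays zero and the other pays a reward with unknown law $P$. A policy that pulls the second arm with probability $\theta$ has return law $P_\theta=\theta P+(1-\theta)\delta_0$. A trajectory $\tau$ records the arm and the reward.

**Definition 3.** A law-invariant real functional $\Phi$ is *$n$-estimable* if there is a function $g$ with the following property. For every $P$, the map $\theta\mapsto\Phi(P_\theta)$ is continuous on $[0,1]$, and

$$\frac{d}{d\theta}\Phi(P_\theta)=\mathbb E\,g(\theta;\tau_1,\dots,\tau_n)\qquad(0<\theta<1),$$

where the $\tau_i$ are independent trajectories. It is *estimable* if this holds for some $n$.

The definition allows baselines, leave-one-out constructions and double sampling. A randomized estimator can be replaced by its conditional mean. Continuity excludes degenerate cases such as the length of the support, whose gradient vanishes for all $0<\theta<1$.

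The next result is a gradient version of the classical characterization of unbiased estimability.

**Proposition 1.** *$\Phi$ is $n$-estimable if and only if there is a symmetric function $k:\mathbb R^n\to\mathbb R$ such that*

$$\Phi(P)=\int k\,dP^{\otimes n}\quad\text{for all }P.\tag{1}$$

*In that case, in every MDP and for every differentiable policy with positive action probabilities,*

$$k(R_{\tau_1},\dots,R_{\tau_n})\sum_{i=1}^n\sum_{t=0}^{T-1}\nabla_\theta\log\pi_\theta(a_{i,t}\mid s_{i,t})$$

*is unbiased for $\nabla_\theta\Phi[G_0]$. Here $R_\tau$ is the return of $\tau$.*

The proof is in Appendix A.1. The polarization identity recovers the kernel:

$$k(x_1,\dots,x_n)=\frac1{n!}\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}\,|I|^n\,\Phi\Big(\frac1{|I|}\sum_{i\in I}\delta_{x_i}\Big).\tag{2}$$

Thus $k$ inherits location invariance and homogeneity from $\Phi$. If $\Phi$ is convex, then $k$ is a linear combination of finite convex functions, so it is continuous.

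### 3.2 The Merging Inequality

We first record a standard consequence of convexity and law invariance.

**Lemma 1.** *Let $\Phi$ be convex and estimable. Suppose that $P=R+sQ$, where $P$ and $Q$ are laws, $R\ge0$, $s>0$, and $Q$ has mean $z$. Then $\Phi(R+s\delta_z)\le\Phi(P)$.*

*Proof.* If all weights are rational, realize $P$ by a variable $X$ on equally likely cells, with a set $A$ of cells carrying $sQ$. Permuting the cells in $A$ preserves the law of $X$. The average of the permuted variables has law $R+s\delta_z$, so convexity gives the claim. The general case follows from Eq. 1 and the continuity of $k$. $\square$

We call this operation *contracting* the part $sQ$. Estimability makes the inequality strict, by an amount that does not depend on the rest of the distribution.

**Lemma 2** (Merging inequality). *Let $\mathbb D$ be a nonzero, convex, $n$-estimable measure of variability. There are an integer $b\ge1$ and a constant $\kappa>0$ such that*

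$$\mathbb D(P)-\mathbb D\big(P-s\delta_{z-b}-s\delta_{z+b}+2s\delta_z\big)\ge\kappa s^n\tag{3}$$

*for all $z\in\mathbb R$, all $s>0$, and all laws $P$ with mass at least $s$ at each of $z-b$ and $z+b$.*

*Proof.* Define the symmetric multilinear form

$$K(\nu_1,\dots,\nu_n)=\int k\,d\nu_1\cdots d\nu_n$$

on signed measures. Exponents will denote repeated arguments. Let $\mathcal N$ be the space of signed measures with zero mass and zero first moment.

Let $d$ be the largest integer such that $K$ takes a nonzero value with $d$ of its arguments in $\mathcal N$. Some law $P$, with mean $a$, has $\mathbb D(P)\ne0=\mathbb D(\delta_a)$. Since $P-\delta_a\in\mathcal N$, we have $d\ge1$.

For $\mu\in\mathcal N$, put

$$h_\mu(a)=\binom nd K(\mu^d,\delta_a^{\,n-d}).$$

By the maximality of $d$, we may replace $\delta_a$ here by any signed measure of mass one and first moment $a$. This has three consequences.

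1. If $P$ has mean $a$, then $t\mapsto K((P+t\mu)^n)$ has degree at most $d$, and its coefficient of $t^d$ is $h_\mu(a)$.
2. The function $h_\mu$ is a polynomial of degree at most $n$. To see this, replace $\delta_a$ by $(1-a)\delta_0+a\delta_1$.
3. Some $h_\mu$ is nonzero. Otherwise $K(\mu^d,\nu^{n-d})=0$ for all $\mu\in\mathcal N$ and all $\nu$ of mass one. Scaling and taking limits extends this to all $\nu$, and polarization then contradicts the definition of $d$.

Fix $\mu\in\mathcal N$ with $h=h_\mu\ne0$. The finite difference of $h$ of order $\deg h$ is a nonzero constant. Hence there is $c>0$ such that

$$\max_{j\in\{0,\dots,n\}}|h(y-j)|\ge c\qquad\text{for every }y\in\mathbb R.\tag{4}$$

Write $\mu_x$ for the translate of $\mu$ by $x$. Location invariance of $k$ gives $h_{\mu_x}(a)=h(a-x)$.

Let $Q$ be uniform on a finite set that is symmetric about zero and contains the supports of $\mu_0,\dots,\mu_n$. Choose an integer $b\ge1$ such that this set lies in $[-b,b]$. Choose $\beta>0$ such that $Q+t\mu_j\ge0$ for $0\le t\le\beta$ and $0\le j\le n$. None of these choices depends on $P$, $z$ or $s$.

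Now take $P,z,s$ as in the statement. Let $a$ be the mean of $P$, and let $R=P-s\delta_{z-b}-s\delta_{z+b}$. By Eq. 4, some $j$ satisfies $|h(a-z-j)|\ge c$. With $Q_z$ the translate of $Q$ by $z$, set

$$\varphi(t)=\mathbb D\big(R+2s(Q_z+t\mu_{z+j})\big),\qquad0\le t\le\beta.$$

The law $Q_z+t\mu_{z+j}$ has mean $z$ and is supported in $[z-b,z+b]$. We can contract it to $z$, or spread each of its atoms to the two endpoints while preserving the mean. Lemma 1 therefore gives

$$\mathbb D(R+2s\delta_z)\le\varphi(t)\le\mathbb D(P).$$

On the other hand, $\varphi$ is a polynomial of degree $d$ whose leading coefficient has absolute value at least $c(2s)^d$. Taking its $d$-th finite difference with step $\beta/d$ yields

$$d!\,(\beta/d)^d\,c\,(2s)^d\le2^{d-1}\big(\mathbb D(P)-\mathbb D(R+2s\delta_z)\big).$$

Since $s^d\ge s^n$, Eq. 3 follows. $\square$

### 3.3 The Nine Metrics

**Corollary 1.** *Among the nine metrics, only Variance and Gini Deviation are estimable.*

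*Proof.* These two have the form of Eq. 1 with $n=2$. On Bernoulli laws, IQR is a nonconstant step function of the success probability, so it does not have this form.

The remaining six are convex. Fix any $b$, fix $s>0$ with $1-2s>\max\{\alpha,\frac12\}$, and consider

$$P=(1-2s)\delta_0+s\delta_{z-b}+s\delta_{z+b}.$$

For large $z$, merging the last two atoms leaves MD, MMD, CD, SV and SD unchanged. It changes STD by $O(1/z)$. Each of the six therefore violates Eq. 3. $\square$

*Remark.* Luo et al. (2025, Table 1) also list MD, STD, SV and SD as having unbiased gradients. Corollary 1 shows that no estimator with a fixed batch size achieves this. Restricting to rewards with continuous densities does not help. Replace every point mass in the proof of Proposition 1 by a narrow continuous bump. The metric must then be a polynomial of degree at most $n$ in the mixture weights, and for these four metrics that property passes to the limit as the bumps shrink.

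## 4 Hardness of Mean-Variability Planning

**Theorem 1.** *Every nonzero measure of variability that is convex, estimable and of subquadratic growth is hard.*

We will encode disagreement between clauses as the splitting of an atom, which Lemma 2 penalizes. The obstacle is that changing a truth value also moves atoms, and this affects an unknown $\mathbb D$ in an unknown way. Subquadratic growth lets us find positions where the effect is almost linear. We then use the planning oracle itself to cancel the linear part.

### 4.1 The Clause MDP

The construction uses the standard consistency test between clauses and variables. Take a 3SAT formula with $m$ clauses, each on three distinct variables. Let the variables that occur be $1,\dots,N$, and write truth values as $\pm1$. Suppose that each variable $v$ has two reward laws, $Q_v^+$ and $Q_v^-$.

The initial state is a uniformly random clause. An action is one of the seven assignments that satisfy it. The environment picks one of the three variables uniformly, say $v$. It pays a reward from $Q_v^\sigma$, where $\sigma$ is the value that the action gives to $v$, and the episode ends.

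Let $w_v\ge1/(3m)$ be the probability that $v$ is picked. For a given policy, let $t_v\in[-1,1]$ be the conditional mean of $\sigma$ given that $v$ is picked. The return law is

$$P^t=\sum_vw_v\Big(\frac{1+t_v}2\,Q_v^++\frac{1-t_v}2\,Q_v^-\Big).\tag{5}$$

We decode the policy as the assignment $\operatorname{sgn}(t)$, with $\operatorname{sgn}(0)=1$.

**Lemma 3.** *If the formula is satisfiable, some policy has $t\in\{\pm1\}^N$. If a policy decodes to an assignment that violates a clause, then some $v$ satisfies*

$$w_v\,\frac{1-|t_v|}2\ge\frac1{9m}.\tag{6}$$

*Proof.* For the first claim, play the restrictions of a satisfying assignment. For the second, every action at the violated clause disagrees with $\operatorname{sgn}(t)$ somewhere. Hence, at that clause, the policy disagrees on some variable $v$ with probability at least $1/3$. This clause and this variable are picked with probability $1/(3m)$. The left side of Eq. 6 is the total probability of picking $v$ and disagreeing on it. $\square$

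### 4.2 Proof of Theorem 1

Let $n,b,\kappa$ be as in Lemma 2, and let $C,p$ be the growth constants. We may take $\kappa,C,p$ rational, with $1\le p<2$. The reduction uses no other information about $\mathbb D$. Set

$$\Gamma=\lambda\kappa\,(18m)^{-n},\qquad\varepsilon=\frac{\Gamma}{9N}.$$

Give each variable two atoms. For $x\in\mathbb R^{2N}$, define

$$P[x]=\sum_v\frac{w_v}2\big(\delta_{x_{v,1}}+\delta_{x_{v,2}}\big),\qquad f(x)=\mathrm{cost}(P[x]).$$

The function $f$ is convex because $\mathbb D$ is convex.

*Step 1: finding a point where $f$ is almost affine.* Let $L=2Nb$, and put

$$\Delta(z)=\sum_{i=1}^{2N}\big(f(z+Le_i)-2f(z)+f(z-Le_i)\big).$$

For any subgradient $\xi$ of $f$ at $z$,

$$0\le f(z+u)-f(z)-\langle\xi,u\rangle\le\Delta(z)\qquad\text{if }\|u\|_\infty\le b.\tag{7}$$

Indeed, the middle expression is nonnegative and convex in $u$. Its values at the points $\pm Le_i$ sum to $\Delta(z)$, and $u$ lies in their convex hull.

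Let $q>2N$ be a prime and let $U=\lambda C(2qL)^p$. Then $0\le\lambda\mathbb D(P[x])\le U$ whenever $\|x\|_\infty\le2qL$. Draw $z$ uniformly from $\{L,2L,\dots,qL\}^{2N}$.

Fix all coordinates except the $i$-th, and let $\varphi(j)$ be the value of $\lambda\mathbb D(P[z])$ at $z_i=jL$. The second differences telescope, and convexity gives

$$\begin{aligned}
\frac1q\sum_{j=1}^q\big(\varphi(j+1)-2\varphi(j)+\varphi(j-1)\big)
&=\frac{\varphi(q+1)-\varphi(q)+\varphi(0)-\varphi(1)}q\\
&\le\frac{\varphi(2q)-\varphi(q)+\varphi(-q)-\varphi(0)}{q^2}\le\frac{2U}{q^2}.
\end{aligned}$$

The mean term of the cost is linear and does not contribute to $\Delta$. Therefore

$$\mathbb E\,\Delta(z)\le4N\lambda C(2L)^p\,q^{p-2}.$$

Since $p<2$, a prime $q$ of size polynomial in $m$ makes this at most $\varepsilon$.

By Eq. 1, $\Delta$ is a sum of functions that each depend on at most $n$ coordinates. Its expectation is thus unchanged if the coordinates are only $n$-wise independent. Following Joffe (1974), take

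$$z_i=L\big(1+(a(i)\bmod q)\big),$$

where $a$ is a uniformly random polynomial of degree less than $n$ over $\mathbb F_q$. This gives an explicit list of $q^n$ points, at least one of which has $\Delta(z)\le\varepsilon$.

We run the next two steps for every point on the list. In the analysis, $z$ is a point with $\Delta(z)\le\varepsilon$, and $\xi$ is a fixed subgradient there. Comparing $f(z)$ with $f(z\pm e_i)$ shows that $\|\xi\|_\infty\le U+1$.

*Step 2: cancelling the linear part.* For each variable $v$, we find a vector $u_v$, supported on the two coordinates of $v$, such that

$$\|u_v\|_\infty=b,\qquad|\langle\xi,u_v\rangle|\le3\varepsilon.\tag{8}$$

Given a candidate $u$ with $\|u\|_\infty=b$, ask the oracle for an $\varepsilon$-optimal policy in the bandit whose arms have laws $P[z+u]$ and $P[z-u]$. Write the returned probabilities as $(1+t)/2$ and $(1-t)/2$.

By Lemma 1, this policy costs at least $f(z+tu)\ge f(z)+t\langle\xi,u\rangle$. By Eq. 7, one of the arms costs at most $f(z)-|\langle\xi,u\rangle|+\varepsilon$. Hence

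$$t\langle\xi,u\rangle+|\langle\xi,u\rangle|\le2\varepsilon.$$

Give $u$ the label $\ell(u)=\operatorname{sgn}(t)$. If $\ell(u)\langle\xi,u\rangle>0$, then the first term above is nonnegative. In all cases, therefore,

$$\ell(u)\langle\xi,u\rangle\le2\varepsilon.\tag{9}$$

In the two coordinates of $v$, walk from $(b,0)$ to $(-b,0)$ along the boundary of $[-b,b]^2$. Use steps of length $1/J$, where $J\ge(U+1)/\varepsilon$ is a polynomially bounded integer. Label every point except the last by an oracle call. Give the last point the label opposite to that of the first, which also satisfies Eq. 9.

Some two adjacent points $u,u'$ have $\ell(u)=1$ and $\ell(u')=-1$. They satisfy $\langle\xi,u\rangle\le2\varepsilon$, $\langle\xi,u'\rangle\ge-2\varepsilon$ and $|\langle\xi,u-u'\rangle|\le\varepsilon$. Thus $u_v=u$ satisfies Eq. 8.

*Step 3: solving the formula.* Ask for an $\varepsilon$-optimal policy in the clause MDP with

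$$Q_v^\pm=\tfrac12\big(\delta_{z_{v,1}\pm u_{v,1}}+\delta_{z_{v,2}\pm u_{v,2}}\big).$$

Write $u(t)=\sum_vt_vu_v$. Then $\|u(t)\|_\infty\le b$ and $|\langle\xi,u(t)\rangle|\le3N\varepsilon$.

Suppose that the formula is satisfiable. For $t\in\{\pm1\}^N$ we have $P^t=P[z+u(t)]$. By Lemma 3 and Eq. 7, the returned policy therefore costs at most

$$f(z)+(3N+2)\varepsilon.\tag{10}$$

Now consider any policy whose decoded assignment violates a clause. Choose $v$ as in Eq. 6, and choose $i\in\{1,2\}$ with $|u_{v,i}|=b$. The part of $P^t$ that belongs to coordinate $(v,i)$ has mass at least $s=1/(18m)$ at each of $z_{v,i}\pm b$.

Merge mass $s$ from each of these two points into $z_{v,i}$. By Lemma 2, the cost falls by at least $\Gamma$. The mean of each of the $2N$ parts is unchanged, so contracting all the parts then gives $P[z+u(t)]$. Consequently,

$$\mathrm{cost}(P^t)\ge f(z+u(t))+\Gamma\ge f(z)-3N\varepsilon+\Gamma=f(z)+6N\varepsilon.$$

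This exceeds Eq. 10. The returned policy must therefore decode to a satisfying assignment.

We accept exactly when some point on the list produces a satisfying assignment, which we check directly. The number of queries, their sizes and $1/\varepsilon$ are all polynomial in $m$. $\square$

*Remark.* The proof also covers randomized planners that succeed with probability $2/3$. Repeat each labeling query an odd number of times and take the majority label. With high probability most runs succeed, so that label comes from a successful run. Repeat the final query as well. It follows that, unless RP = NP, no policy gradient method for such a measure can guarantee an $\varepsilon$-optimal policy in polynomial time.

### 4.3 Coherent Measures and Convex Risk Measures

**Corollary 2.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *No nonzero coherent measure of variability is both estimable and tractable.*
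2. *Let $\rho$ be a law-invariant, convex, monotone functional of losses with $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)+c$. If $X\mapsto\rho(-X)$ is estimable and minimizing $\rho(-G_0)$ is tractable, then $\rho$ is the expectation.*

*Proof.* For the first claim, the kernel of an estimable coherent measure is continuous. The measure is therefore bounded on laws supported in $[-1,1]$, and homogeneity gives subquadratic growth. Theorem 1 applies.

For the second, put $\mathbb D[X]=\rho(-X)+\mathbb EX$. This functional is convex, estimable and location invariant, and it vanishes on constants. It is nonnegative by Lemma 1, and at most $2\|X\|_\infty$ by monotonicity. With $\lambda=1$, the cost is $\rho(-G_0)$. Theorem 1 forces $\mathbb D=0$. $\square$

One way to remove gradient bias is to replace $\mathbb D$ by its batch average

$$\mathbb D^{(n)}(P)=\mathbb E\,\mathbb D\Big(\frac1n\sum_{i=1}^n\delta_{X_i}\Big),\qquad X_1,\dots,X_n\ \text{independent with law }P,$$

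as in Dentcheva and Ruszczyński (2023). For MD, MMD, STD, CD and SD, and for every $n\ge2$, this average is nonzero, coherent and estimable. It is therefore hard. We show next that all five original metrics are tractable.

## 5 Removing the Hypotheses

### 5.1 Without an Unbiased Gradient

**Proposition 2.** *Each of the nine metrics other than Gini Deviation is tractable.*

The proof is in Appendix A.3. It is a routine extension of the linear programming method of Mannor and Tsitsiklis (2011). As in their work, the algorithms of this section return policies that remember an accumulated reward.

### 5.2 Without Subquadratic Growth

Gini Deviation and Variance are the cases $p=1$ and $p=2$ of

$$\mathbb D_p[X]=\tfrac12\,\mathbb E|X-X^*|^p.$$

Up to scale, $\mathbb D_p$ is the only 2-estimable measure of variability that is homogeneous of degree $p>0$. Indeed, a symmetric, location-invariant kernel of that degree satisfies $k(x,y)=k(0,1)|x-y|^p$.

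**Theorem 2.** *Let $p>0$ be rational. Then $\mathbb D_p$ is tractable if*

$$p\in[2,4]\cup[6,8]\cup[10,12]\cup\cdots,$$

*and it is hard otherwise.*

The proof is in Appendix A.4. The exponent two in Theorem 1 is thus the best possible, and Variance is the first tractable member of the family. Faster growth alone does not ensure tractability: $\mathbb D_3$ is tractable, $\mathbb D_5$ is hard, and $\mathbb D_7$ is tractable again.

### 5.3 Without Convexity

For independent copies $X_1,X_2,X_3$ of $X$, define

$$\mathbb D_\star[X]=\mathbb E\Big[\sqrt{(X_1-X_2)^2+(X_2-X_3)^2+(X_3-X_1)^2}-|X_1-X_2|\Big].$$

Comparing the $\ell_1$ and $\ell_2$ norms on $\mathbb R^3$ gives

$$2(\sqrt3-1)\,\mathrm{GD}\le\mathbb D_\star\le4\,\mathrm{GD}.$$

Thus $\mathbb D_\star$ is a measure of variability that is positive on every nonconstant variable. It is 3-estimable and homogeneous of degree one.

**Theorem 3.** *For $\mathbb D_\star$, an $\varepsilon$-optimal policy can be computed in time $\Lambda^{O(\log\Lambda)}$, where $\Lambda$ is the size of the MDP plus $1/\varepsilon$.*

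The proof is in Appendix A.5. Hence convexity cannot be dropped from Theorem 1, even for measures of degree one, unless NP has quasi-polynomial algorithms.

**Summary.** Table 1 collects the results.

| Metric | Convex | Subquadratic | Unbiased gradient | Planning |
|---|:-:|:-:|:-:|---|
| MD, MMD, STD, CD, SD | ✓ | ✓ | × | tractable |
| Semi-Variance | ✓ | × | × | tractable |
| IQR | × | ✓ | × | tractable |
| Variance | ✓ | × | ✓ | tractable |
| $\mathbb D_\star$ | × | ✓ | ✓ | quasi-polynomial |
| Every nonzero measure with all three properties | ✓ | ✓ | ✓ | hard |

*Table 1: Axioms, unbiased gradients from a fixed batch, and the complexity of planning.*

## 6 Discussions

We have shown that, for convex measures of subquadratic growth, an exactly unbiased gradient is incompatible with efficient global planning unless P = NP. The reason is the merging inequality. A metric such as CVaR Deviation ignores dispersion that stays on one side of a threshold. A convex estimable measure must detect dispersion everywhere, so it can enforce many consistency constraints at once.

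This bears on the design of new metrics for RARL. Replacing Variance by a coherent measure while keeping an unbiased gradient always gives up worst-case tractability. Conversely, a search for fixed-batch unbiased estimators of the seven remaining metrics cannot succeed.

**Limitations and future work.** Our hardness results concern global optimization in the worst case. They do not rule out fast convergence to stationary points, and they are consistent with the good empirical performance of Gini Deviation reported by Luo et al. (2025). They apply to measures of the total return, not to nested risk measures. The batch size is fixed, so estimators that draw an unbounded random number of trajectories are not covered. We also do not know whether $\mathbb D_\star$ is tractable, or how to classify all estimable measures of at least quadratic growth.

## A Proofs of Propositions and Theorems

### A.1 Proof of Proposition 1

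Suppose that Eq. 1 holds. Then $\Phi[G_0]$ is the finite sum of $k(R_{\tau_1},\dots,R_{\tau_n})\prod_i\Pr(\tau_i;\theta)$ over all $n$-tuples of trajectories. Differentiating the product gives the stated estimator. In the bandit, $\Phi(P_\theta)$ is a polynomial in $\theta$, so Definition 3 holds.

Conversely, fix a finite set $S\subset\mathbb R$. Let $W$ be the space of functions of a law on $S$ that are polynomials of degree at most $n$ in its weights. Since $W$ is finite-dimensional, there are laws $P_1,\dots,P_r$ on $S$ and functions $\ell_1,\dots,\ell_r\in W$ such that

$$h=\sum_ih(P_i)\,\ell_i\qquad\text{for all }h\in W.$$

For each $\theta$, the map $P\mapsto\mathbb E\,g(\theta;\tau_1,\dots,\tau_n)$ belongs to $W$. Hence

$$\theta\longmapsto\Phi(P_\theta)-\sum_i\ell_i(P)\,\Phi\big((P_i)_\theta\big)$$

has derivative zero on $(0,1)$. It is continuous on $[0,1]$, and it vanishes at zero because $W$ contains the constants. Evaluating at $\theta=1$ shows that $\Phi$, restricted to laws on $S$, lies in $W$.

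Every member of $W$ is the restriction of a unique homogeneous polynomial of degree $n$, so it has a unique symmetric kernel on $S^n$. By uniqueness, the kernels for different sets $S$ agree. Together they define $k$. $\square$

### A.2 Two Tools for Planning

*The polytope of return laws.* Consider any measure in Section 5. If $|X|,|Y|\le B$ and $\|X-Y\|_\infty\le1$, then

$$|\mathbb D[X]-\mathbb D[Y]|\le\mathrm{poly}(B)\,\|X-Y\|_\infty^a$$

for a constant $a>0$. We can therefore round the rewards to a grid of inverse-polynomial spacing while changing the cost of every policy by at most $\varepsilon/4$. The returns then lie on a grid of polynomial size.

Append the accumulated rounded reward to the state. The attainable state-action frequencies form a polytope with a description of polynomial size, and every rational point of it yields a policy (Mannor and Tsitsiklis, 2011, Section V). The set $\mathcal P$ of attainable return laws is a linear image of this polytope. It remains to minimize the cost over $\mathcal P$.

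*Few negative eigenvalues.* The next lemma adapts the grid method of Vavasis (1992).

**Lemma 4.** *Let $\mathcal K\subset[0,1]^d$ be a linear image of a polytope, both given by explicit rational data. Let $\varphi$ be a polynomial of degree at most three. Suppose that $\nabla^2\varphi\succeq H$ on $\mathcal K$, where $H$ is a symmetric matrix with at most $r$ negative eigenvalues.*

*Let $\Lambda\ge2$ bound $d$, $1/\varepsilon$, the description length of $\mathcal K$, and the absolute values of the coefficients of $\varphi$ and $H$. Suppose that these coefficients can be computed within $\delta$ in time $\mathrm{poly}(\Lambda,1/\delta)$. Then an $\varepsilon$-minimizer of $\varphi$ on $\mathcal K$ can be found in time $\Lambda^{O(r+1)}$.*

*Proof.* An approximate eigendecomposition gives rational vectors $v_1,\dots,v_r$ of polynomially bounded norm with $H+\sum_iv_iv_i^\top+\frac{\varepsilon}{2d}I\succeq0$. For each $y\in\mathbb R^r$, the function

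$$\varphi_y(x)=\varphi(x)+\frac{\varepsilon}{4d}\|x\|^2+\frac12\sum_i\big(\langle v_i,x\rangle-y_i\big)^2$$

is convex on $\mathcal K$ and is at least $\varphi$.

Let $x^*$ minimize $\varphi$. A grid of $\Lambda^{O(r)}$ vectors $y$ contains one with $\varphi_y(x^*)\le\varphi(x^*)+\varepsilon/2$. Minimize each $\varphi_y$ within $\varepsilon/4$. The Frank–Wolfe method does this with polynomially many linear programs, and it tolerates sufficiently small inverse-polynomial errors in the gradient (Jaggi, 2013). Evaluate $\varphi$ within $\varepsilon/8$ at the resulting points and return the best. $\square$

### A.3 Proof of Proposition 2

For MMD and CD, use the minimization formulas of Section 2.1. The minimum is attained at a point $a$ of the return grid. For each such $a$, the problem is a linear program over $\mathcal P$.

Each of MD, $\mathbb V$, SV, STD and SD equals $\mathbb E\,u(X-\mathbb EX)$ or its square root, where $u(x)$ is $|x|$, $x^2$ or $(-x)_+^2$. Suppose that the returns lie in $[-B,B]$, with $B\ge1$. For each $a$ on a grid of spacing $\delta$, minimize $\mathbb E\,u(X-a)$ subject to $|\mathbb EX-a|\le\delta$. On this set, replacing $\mathbb EX$ by $a$ changes the cost by $O(B\delta+\sqrt{B\delta})$. An inverse-polynomial $\delta$ therefore suffices.

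For IQR, enumerate the two quantiles. Prescribing them imposes linear inequalities on $P$, some of them strict. Feasibility can be tested by maximizing a common slack. If the system is feasible, maximize the mean over its closure, and mix the optimizer with a small weight of a feasible point.

In each case, return the best candidate. $\square$

### A.4 Proof of Theorem 2

Let $K_p(\mu,\nu)=\frac12\iint|x-y|^p\,\mu(dx)\,\nu(dy)$ and $\ell=\lfloor p/2\rfloor$. We use the classical conditional definiteness of power kernels (Micchelli, 1986), which follows in one dimension from a short calculation.

If $p$ is not an even integer, then

$$\int_0^\infty\Big(\cos(\omega x)-\sum_{j=0}^{\ell}\frac{(-1)^j(\omega x)^{2j}}{(2j)!}\Big)\frac{d\omega}{\omega^{1+p}}=(-1)^{\ell+1}c_p|x|^p$$

for some $c_p>0$. The integral converges because $2\ell<p<2\ell+2$. Its form follows by scaling, and its sign is that of the Taylor remainder of the cosine.

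Suppose that $\mu$ annihilates all polynomials of degree at most $\ell$. Substitute $x-y$ and integrate against $\mu\otimes\mu$. The polynomial terms vanish, leaving

$$K_p(\mu,\mu)=\frac{(-1)^{\ell+1}}{2c_p}\int_0^\infty|\hat\mu(\omega)|^2\,\frac{d\omega}{\omega^{1+p}},\tag{11}$$

where $\hat\mu$ is the Fourier transform of $\mu$. If $p$ is an even integer, expanding $(x-y)^p$ shows instead that $K_p(\mu,\mu)=0$.

*The tractable range.* Here $\ell$ is odd or $p$ is an even integer. The cost is a quadratic polynomial in the weights of $P$. Its Hessian is positive semidefinite on a subspace of codimension at most $\ell+1$, so it has at most $\ell+1$ negative eigenvalues. Lemma 4 applies with constant $r$.

*The hard range.* Here $\ell$ is even and $p$ is not an even integer. Fix an odd integer $r>\max\{p,2\}$. Let $Q$ be the binomial law with parameters $r$ and $\frac12$, and define the signed measure

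$$\psi(\{j\})=(-1)^jQ(\{j\}).$$

Integration against $\psi$ is a multiple of an $r$-th finite difference, so $\psi$ annihilates polynomials of degree less than $r$. By Eq. 11, $\beta=-K_p(\psi,\psi)$ is positive. The reflection $j\mapsto r-j$ preserves $Q$ and negates $\psi$, so $K_p(Q,\psi)=0$.

Take an integer $L\ge2r$, and let $Q_v$ and $\psi_v$ be the translates of $Q$ and $\psi$ by $vL$. Use the clause MDP with $Q_v^\pm=Q_v\pm\psi_v$. Then

$$P^t=P^0+\sum_vw_vt_v\psi_v,$$

and the mean return does not depend on $t$.

A point $y$ in the support of another $Q_{v'}$ is at distance at least $L/2$ from $[vL,vL+r]$. The mean value theorem for finite differences gives $\int|x-y|^p\,\psi_v(dx)=O(L^{p-r})$. Since $\sum_vw_v=1$, expanding the quadratic form yields

$$\mathbb D_p(P^t)=\mathbb D_p(P^0)-\beta\sum_vw_v^2t_v^2+O(L^{p-r}),\tag{12}$$

where the implied constant depends only on $p$ and $r$.

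If the formula is satisfiable, some policy has $t_v^2=1$ for all $v$. If a policy decodes to an assignment that violates a clause, Lemma 3 gives a variable with

$$w_v^2(1-t_v^2)\ge w_v\cdot w_v(1-|t_v|)\ge\frac2{27m^2}.$$

Choose $L$ polynomial in $m$ so that the error in Eq. 12 is at most $\beta/(108m^2)$, and take $\varepsilon=\lambda\beta'/(27m^2)$ for a fixed rational $\beta'\in(0,\beta]$. For a satisfiable formula, every $\varepsilon$-optimal policy then decodes to a satisfying assignment. $\square$

### A.5 Proof of Theorem 3

After rounding and rescaling, the returns lie in $\{-B,\dots,B\}$, where $B\ge2$ is polynomial in $\Lambda$. We use the values of the distribution function at $-B,\dots,B-1$ as coordinates. We will show that, once a constant number of quantiles are fixed, the Hessian is bounded below by a matrix with $O(\log B)$ negative eigenvalues.

*The Hessian.* Let $\mu$ be a signed measure of mass zero on the grid, and put $F_j=\mu((-\infty,j])$. Write $S(x_1,x_2,x_3)$ for the square root in the definition of $\mathbb D_\star$. Let $w_{z,r}(x)=e^{-(x-z)^2/r^2}$, and abbreviate $\int w\,d\mu$ to $\mu(w)$. Gaussian integration gives

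$$\int\prod_{i=1}^3w_{z,r}(x_i)\,dz=r\sqrt{\tfrac\pi3}\,e^{-S^2/(3r^2)},\qquad
\int w_{z,r}(x)\,w_{z,r}(y)\,dz=r\sqrt{\tfrac\pi2}\,e^{-(x-y)^2/(2r^2)}.$$

We also have $\int_0^\infty(1-e^{-a^2/r^2})\,dr=\sqrt\pi\,|a|$ and $\iint|x-y|\,d\mu\,d\mu=-2\|F\|^2$. Since $\mu$ has mass zero, these identities imply

$$\iiint S\,d\mu\,d\mu\,dP=-\frac3\pi\iint P(w_{z,r})\,\mu(w_{z,r})^2\,\frac{dz\,dr}r,\qquad
\iint\mu(w_{z,r})^2\,\frac{dz\,dr}r=\pi\|F\|^2.\tag{13}$$

The second derivative of $\mathbb D_\star$ at $P$ in direction $\mu$ is therefore

$$4\|F\|^2-\frac{18}\pi\iint P(w_{z,r})\,\mu(w_{z,r})^2\,\frac{dz\,dr}r.\tag{14}$$

*Fixing quantiles.* For a set $A$ of at most 39 grid points, let $\mathcal P_A$ consist of the laws in $\mathcal P$ that give mass at most $1/40$ to each component of $\mathbb R\setminus A$. These are polynomially many polytopes. They cover $\mathcal P$, since $A$ may be the set of quantiles at levels $1/40,\dots,39/40$.

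If $P\in\mathcal P_A$ and $\operatorname{dist}(z,A)>2r$, then

$$P(w_{z,r})\le\frac1{40}+e^{-4}<\frac1{18}.$$

By Eq. 13, these pairs $(z,r)$ contribute at most $\|F\|^2$ to the subtracted term in Eq. 14. For the other pairs we use $P(w_{z,r})\le1$. Hence the Hessian of the cost on $\mathcal P_A$ is at least $\lambda(3I-M_A)$, where $M_A$ is the positive semidefinite matrix defined by

$$F^\top M_AF=\frac{18}\pi\sum_{a\in A}\iint_{|z-a|\le2r}\mu(w_{z,r})^2\,\frac{dz\,dr}r.$$

*The trace.* Summation by parts gives $\mu(w_{z,r})=-\sum_jF_jd_j$, where $d_j=w_{z,r}(j+1)-w_{z,r}(j)$. We have $|d_j|\le\min\{1,1/r\}$ and $\sum_j|d_j|\le2$. Therefore

$$\sum_{j=-B}^{B-1}d_j^2\le\min\Big\{2,\ \frac2r,\ \frac{2B}{r^2}\Big\}.$$

For each $a$ and $r$, the range of $z$ has length $4r$. It follows that

$$\operatorname{tr}M_A\le\frac{18}\pi\,|A|\cdot4\,(4+2\log B)=O(\log B).$$

Thus $3I-M_A$ has $O(\log B)$ negative eigenvalues.

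The entries of $M_A$ can be computed to inverse-polynomial accuracy. The ranges $r<\delta$ and $r>1/\delta$ contribute $O(\delta)$ to each entry. On the remaining range, the domain and the derivatives of the integrand are polynomially bounded, so Riemann sums suffice. Apply Lemma 4 to every nonempty $\mathcal P_A$ and return the best policy. $\square$

*Remark.* To see directly that $\mathbb D_\star$ is not convex, take the law in the proof of Corollary 1 with $b=1$, and let $z\to\infty$. In the limit, merging lowers $\mathbb E\,S$ by $O(s^3)$ and lowers $\mathbb E|X_1-X_2|$ by $4s^2$. For small $s$ it therefore raises $\mathbb D_\star$, which Lemma 1 forbids for a convex estimable measure.
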